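# The Price of Efficient Log-Loss Prediction over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

If you can fit a model by maximum likelihood in polynomial time, can you also predict with it as well as information theory allows? We study this question for convex classes of Bernoulli sequences of length $n$ under the logarithmic loss. The optimal regret $V$ is attained by normalized maximum likelihood, which sums over all future outcomes. We show that, if pseudorandom functions exist in $\mathrm{NC}^1$, no polynomial-time forecaster has regret polynomial in $V$, even when the class is an explicitly given polytope. For data drawn from the class, we also determine the exact price of efficiency. When $V$ is a fixed power of $n$, the best polynomial-time guarantee is $V^{\log_2(\log n/\log V)\pm O(1)}$, and a mixture of refitted maximum likelihood estimates attains it. For polytopes given by a separation oracle, both bounds are unconditional.

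## 1 Introduction

Data compression, model selection by description length and probabilistic forecasting share one task. A forecaster announces a probability for the next symbol and pays the negative logarithm of the probability given to what occurs. Its *regret* compares the total loss with that of the best member of a reference class. Shtarkov [22] identified the optimal strategy, normalized maximum likelihood (NML), and its regret has since been estimated for many classes; see the books [5, 12].

Let $F\subset[0,1]^n$ be a compact convex set, where $f\in F$ gives probability $f_t$ to the outcome $y_t=1$. Maximum likelihood over $F$ is a convex program. An NML prediction, however, involves this program for exponentially many continuations of the observed sequence. Efficient substitutes are known for classes of low dimension and for particular shapes, such as monotone sequences. To our knowledge, it has remained open whether convexity alone allows a polynomial-time forecaster to approach the minimax regret $V(F)$.

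**Contributions.** We answer this question negatively and quantify the gap.

- For every integer $J$, we construct explicit polytopes with $V(F)\le K$ on which every polynomial-time forecaster has regret $\Omega(K^J)$. The horizon is $n=K^{O(2^J)}$. The bound holds even when the data are drawn from a member of $F$. It relies on a standard cryptographic assumption, and on no assumption if $F$ is accessed through a separation oracle.
- We give a forecaster that solves one maximum likelihood problem per round and has no tuning parameter. If $V(F)\le K=n^{1/L}$ and the data are drawn from a member of $F$, its expected excess loss is $O(K^{\lceil\log_2L\rceil+4}\log^2n)$.

For data drawn from the class, the optimal exponent is therefore $\log_2L\pm O(1)$. For arbitrary sequences we prove the lower bound only.

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are natural unless a base is shown, and $C$ denotes a constant that may change between lines. We set $f_t(1)=f_t$, $f_t(0)=1-f_t$ and $p_f(y)=\prod_tf_t(y_t)$. For a set of rounds $I$ and functions $\psi_t:\{0,1\}\to\mathbb R$, let
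$$H_I(f,g)=\sum_{t\in I}\sum_{a\in\{0,1\}}\Big(\sqrt{f_t(a)}-\sqrt{g_t(a)}\Big)^2,\qquad \langle\psi,f\rangle=\sum_{t}\sum_{a\in\{0,1\}}\psi_t(a)f_t(a).$$
The squared Hellinger distance $H_I$ is convex in each argument, and $\sqrt{H_I}$ satisfies the triangle inequality.

## 2 Background and Problem Setup

At round $t$, a forecaster knows $F$ and $y_1,\dots,y_{t-1}$, and announces $q_t\in[0,1]$. Its predictions need not follow any member of $F$. Once its random coins are fixed, $q(y)=\prod_tq_t(y_t)$ is a distribution on $\{0,1\}^n$. Its regret, and its *redundancy* at $f^*\in F$, are
$$\mathrm{Reg}(q,F)=\max_y\,\mathbb E\log\frac{\max_{f\in F}p_f(y)}{q(y)},\qquad \mathrm{Red}(q,f^*)=\mathbb E_{y\sim p_{f^*}}\,\mathbb E\log\frac{p_{f^*}(y)}{q(y)},$$
where the unmarked expectations are over the coins. We always have $\mathrm{Red}(q,f^*)\le\mathrm{Reg}(q,F)$.

**Examples.** Convex classes include mixtures of fixed experts, monotone sequences, convex sequences and sequences of bounded total variation.

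### 2.1 Minimax Regret and Efficient Forecasters

The *Shtarkov sum* of a family $\mathcal P$ of distributions on a finite set is $S(\mathcal P)=\sum_y\sup_{p\in\mathcal P}p(y)$. By [22], the smallest possible regret is
$$V(F)=\log S(\{p_f:f\in F\}).$$
We use the following standard properties.

**Lemma 1.**
(a) *Passing all members of $\mathcal P$ through the same channel does not increase $S$.*
(b) *$S$ is subadditive under unions. If every member of $\mathcal P$ is a product of a member of $\mathcal P'$ and a member of $\mathcal P''$, then $S(\mathcal P)\le S(\mathcal P')S(\mathcal P'')$.*
(c) *If $p_1,\dots,p_m\in\mathcal P$ and disjoint events $E_1,\dots,E_m$ satisfy $p_i(E_i)\ge1/2$, then $m\le2S(\mathcal P)$.*

An *explicit polytope* is a class given by a list of rational linear inequalities in $f_1,\dots,f_n$. A forecaster is *efficient* if it runs in time polynomial in $n$ and in the length of this description.

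**Existing Approaches for Computing Near-Minimax Predictions.** For a convex class of dimension $d$, the uniform Bayes mixture has regret $O(d\log n)$ and can be approximated by log-concave sampling [16, 13]. This bound is vacuous for nonparametric classes, where $d=n$. For monotone sequences, dynamic programming gives regret $\tilde O(n^{1/3})$ [17]. General bounds on the minimax regret through covering numbers [4, 2], and its characterization for convex Gaussian models [18], do not provide efficient algorithms.

Another approach is to complete the sequence at random and call a fitting oracle. Under the absolute loss, this attains the minimax regret in expectation for any class of fixed sequences [6]. Under the logarithmic loss with smoothed contexts, the perturbation method of [1] has polynomial regret on classes whose minimax regret is logarithmic.

On the negative side, Blum [3] used cryptography to separate online from batch learning. Hazan and Koren [14] and Foster et al. [10] proved related separations for learners with a fitting oracle. These constructions use nonconvex classes and contexts from a superpolynomially large domain. Our classes are convex, and there are no contexts.

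## 3 Refitting Algorithm

> **Algorithm 1: `refit_mixture`**
>
> **Input:** a convex class $F\subset[0,1]^n$. Set $w_0=1$.
>
> For $t=1,\dots,n$:
> 1. Compute $f^{t-1}\in F$ whose likelihood on $y_1,\dots,y_{t-1}$ is at least $1/e$ times the maximum. Set $\bar f^{t-1}=(1-2/n)f^{t-1}+1/n$.
> 2. If $t\ge2$, multiply $w_0,\dots,w_{t-2}$ by $1-1/n$ and set $w_{t-1}=1/n$.
> 3. Predict $q_t=\sum_{s<t}w_s\bar f^s_t$.
> 4. Observe $y_t$ and replace each $w_s$ by $w_s\bar f^s_t(y_t)/q_t(y_t)$.

The algorithm competes with every schedule that keeps an estimate for a while and then refits. We will show that a schedule with few refits is accurate. Throughout this section, $k\ge\max\{2,V(F)+1\}$ is an integer, and $J$ is the smallest nonnegative integer with $k^{2^J}\ge n$. The algorithm uses neither.

First, each estimate is accurate on the rounds that it has seen.

**Lemma 2.** *Let $y\sim p_{f^*}$ with $f^*\in F$. For a large enough absolute constant $C$ and $\beta=Ck\log n\ge k$, with probability at least $1-1/n$ we have $H_{[s]}(f^s,f^*)\le\beta$ for all $s<n$.*

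Suppose that we refit whenever the current estimate has accumulated a large error. Each estimate is then inaccurate on its own interval and accurate on all earlier ones. This triangular pattern spans a simplex of large volume inside $F$. Since $V(F)$ is small, the simplex must be small compared with the sampling noise, which scales as the square root of the largest error. Iterating this square-root relation bounds the number of refits.

**Lemma 3.** *Let $\beta\ge k$ and $h=3600k^3\beta$. Let $f^*,g^1,\dots,g^m\in F$, and let $I_1,\dots,I_m$ be sets of rounds such that*
$$H_{I_i}(g^i,f^*)\ge h\quad\text{for all }i,\qquad H_{I_i}(g^j,f^*)\le\beta\quad\text{for all }j>i.$$
*Then $m<k^J$.*

**Theorem 1.** *For every compact convex $F\subset[0,1]^n$ and every $f^*\in F$, Algorithm 1 satisfies*
$$\mathrm{Red}(q,f^*)\le C\,k^{J+4}\log^2n,$$
*where $C$ is an absolute constant.*

**Complexity.** The algorithm solves $n$ concave maximization problems to additive accuracy $1$ and performs $O(n^2)$ further arithmetic operations. By the ellipsoid method [11], it is efficient on explicit polytopes. The same holds for rational polytopes given by a separation oracle whose inequalities have polynomial bit length.

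**Related Works on Infrequent Refitting.** The weights are those of a switching mixture, as in [15, 8]. The configurations in Lemma 3 resemble those that define the eluder dimension [21]. The point of the lemma is that, for convex classes, the Shtarkov sum alone controls their length.

## 4 Construction of a Hard Convex Class

**Assumption A.** There is a function $\Phi:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$, computed by Boolean formulas of size $\lambda^{O(1)}$, with the following property. For a uniform key $\kappa$, no polynomial-size family of oracle circuits distinguishes $\Phi(\kappa,\cdot)$ from a uniformly random function with non-negligible advantage.

This is the existence of pseudorandom functions in $\mathrm{NC}^1$. It follows, for instance, from the decisional Diffie–Hellman assumption [20].

As in Blum's construction [3], the data reveal a sequence of keys, and later keys decrypt earlier secrets. The difficulty is convexity. A linear program can enforce decryption only for keys that are nearly Boolean, and fractional keys leave it too much freedom. We make this freedom statistically invisible. A count with mean $\mu$ barely reflects changes much smaller than $\sqrt\mu$, so we let a fractional key raise the mean of almost all the counts that it governs.

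Fix $J\ge1$ and let $\lambda$ be large. Put
$$M=2\lambda,\qquad D=\lambda^{3J},\qquad K=D\lambda^3,\qquad N=D^{J+1}=K^J.$$
We work on the complete ordered $D$-ary tree of depth $J+1$, which has $N$ leaves. The ancestor of a leaf $v$ at depth $j$ is denoted $v_j$, so that $v_{J+1}=v$.

### 4.1 Keys in a Linear Program

**The Code.** There is an absolute constant $\alpha\in(0,1)$ with the following property [23]. For all large $\lambda$, there is a bipartite graph between $M$ bits of degree at most $8$ and $\lambda$ checks of degree at most $16$, in which every set $E$ of at most $\alpha M$ bits has at least $6|E|$ neighbors.

A *codeword* is a vector in $\{0,1\}^M$ with even parity on each check. The code has dimension at least $\lambda$, so we can order the bits such that the first $\lambda$ bits of a uniform codeword are uniform. We write $\mathrm{key}(x)$ for the first $\lambda$ coordinates of a vector $x$.

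**The Ciphertexts.** Each non-root node $z$ receives an independent uniform codeword $x_z$. We say that a node $w$ *unlocks* $z$ if $z$ is a strict descendant of an earlier sibling of $w$. For each such pair and each $i\in[M]$, we publish
$$c_{w,z,i}=x_{z,i}\oplus\Phi\big(\mathrm{key}(x_w),(z,i)\big).$$

**The Constraints.** The linear program has a vector $u_z\in[0,1]^M$ for each non-root node, and auxiliary variables in $[0,1]$.

1. For every $z$, every check $\Gamma$ and every pattern $\sigma\in\{0,1\}^\Gamma$ of odd parity, we impose $\sum_{i\in\Gamma}|u_{z,i}-\sigma_i|\ge1$. These are the inequalities of linear programming decoding [9]. They are linear on the cube because $\sigma$ is Boolean.
2. Whenever $w$ unlocks $z$, and for each $i$, we take a formula with AND and NOT gates for $\kappa\mapsto c_{w,z,i}\oplus\Phi(\kappa,(z,i))$. We feed it $\mathrm{key}(u_w)$ and require its output to equal $u_{z,i}$. Gates are relaxed in the usual way [7]: NOT maps $a$ to $1-a$, and the output $o$ of an AND gate with inputs $a,b$ satisfies $o\le a$, $o\le b$ and $o\ge a+b-1$.

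The point $u=x$, with every gate at its Boolean value, is feasible. Fix an integer $A=\lambda^{O(1)}$ that exceeds both $17M^4$ and the size of these formulas. Define
$$e_i(u_z)=\min\{u_{z,i},1-u_{z,i}\},\qquad e(u_z)=\max_ie_i(u_z).$$

**Lemma 4.** *Let $u$ be feasible.*
(a) *For each $z$, the set $E(u_z)=\{i:e_i(u_z)\ge e(u_z)/A\}$ has at least $\alpha M$ elements.*
(b) *If $w$ unlocks $z$, then for all $\hat x\in\{0,1\}^M$ and all $i$,*
$$\big|u_{z,i}-\big(c_{w,z,i}\oplus\Phi(\mathrm{key}(\hat x),(z,i))\big)\big|\le A\|u_w-\hat x\|_\infty.$$

### 4.2 From the Linear Program to the Class

**Probes.** For $j\in[J]$, a node at depth $j$ has $N_j=D^{J+1-j}$ leaves below it. Let $\ell_j=\lceil\alpha^{-1}\log(4N_j)\rceil$, which is at most $\lambda$ for large $\lambda$. We give each leaf $v$ a *probe* $\pi_{v,j}\in[M]^{\ell_j}$ for each $j\in[J]$, with the following property.

> **(P)** For each node $w$ at depth $j$ and each $E\subset[M]$ with $|E|\ge\alpha M$, fewer than $M$ leaves $v$ below $w$ have a probe $\pi_{v,j}$ that avoids $E$.

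A uniform probe avoids $E$ with probability at most $1/(4N_j)$. Independent uniform probes therefore violate (P) at a given node with probability at most $2^MN_j^M(4N_j)^{-M}<1$. Hence suitable probes exist, node by node.

**Scales.** Let $\Lambda_{J+1}=1$. For $j=J,\dots,1$, let
$$B_j=N_j2^{\ell_j+\dots+\ell_J},\qquad Q_j=20\lambda A^2B_j,\qquad\Lambda_j=(Q_j\Lambda_{j+1})^2.$$
The squaring here mirrors the square root behind Lemma 3.

**Blocks.** A *block* is a tuple $b=(v,\sigma_1,\dots,\sigma_J)$, where $v$ is a leaf and $\sigma_j\in\{0,1\}^{\ell_j}$. There are $B=DB_1$ blocks. We list them leaf by leaf, from left to right. Each block occupies $T=6\lambda\Lambda_1$ consecutive rounds, all with probability $\mu_b(u)/T$, where
$$\mu_b(u)=1+u_{v,1}+\sum_{j=1}^J\Lambda_j\big\|u_{v_j}[\pi_{v,j}]-\sigma_j\big\|_1. \tag{1}$$
Here $u_z[\pi]$ lists the coordinates of $u_z$ indexed by $\pi$. The function $\mu_b$ is affine on the cube, and $1\le\mu_b\le T/2$.

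Let $n'$ be the number of variables of the linear program. After the blocks, we append one round per variable, with probability equal to that variable divided by $n'$. The class $F$ consists of the sequences obtained from all feasible points. Every variable can be read from the appended rounds, so $F$ is an explicit polytope. We let $f^*$ be the member given by $u=x$.

**Size of the Horizon.** We have $\log Q_j\le C(J+1-j)^2\log D$, and hence
$$\log\Lambda_1=\sum_{j=1}^J2^j\log Q_j\le C2^J\log D.$$
Also $B=D^{O(J^2)}$ and $n'=D^{O(J)}$. The number of rounds is thus at most $K^{C_02^J}$, where $C_0$ depends only on $\Phi$. For an integer $L\ge C_02^J$, we pad with rounds of probability zero up to $n=K^L$. The description of $F$ has length $n^{O(1)}$.

### 4.3 The Lower Bound

A small number of nodes determine everything that is statistically visible. Let $\eta=1/(BT)$.

**Lemma 5.** *There is $r=O_J(D\lambda\log^J\lambda)$ with the following property. For each feasible $u$, there are a set $R(u)$ of at most $r$ nodes and numbers $\delta_b$ with $\sum_b\delta_b\le r+1$, such that every feasible $u'$ with $\|u'_z-u_z\|_\infty\le\eta$ for all $z\in R(u)$ satisfies*
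$$\Big|\sqrt{\mu_b(u')}-\sqrt{\mu_b(u)}\Big|\le\delta_b\qquad\text{for all blocks }b.$$

**Proposition 1.** *For large $\lambda$ and every outcome of the codewords, $V(F)\le K$.*

On the other hand, the bit $x_{v,1}$ of a leaf is encrypted only under keys that the data have not yet revealed. An efficient forecaster must therefore pay for each leaf separately.

**Proposition 2.** *Under Assumption A, for every efficient forecaster and all large $\lambda$, the average of $\mathrm{Red}(q,f^*)$ over the codewords is at least $N/150$.*

Since $N=K^J$, the two propositions give the main result.

**Theorem 2.** *Under Assumption A, there is a constant $C_0$ such that the following holds for all integers $J\ge1$ and $L\ge C_02^J$. For every efficient forecaster and infinitely many $n$, there are an explicit polytope $F\subset[0,1]^n$ and $f^*\in F$ with*
$$V(F)\le n^{1/L}\qquad\text{and}\qquad\mathrm{Reg}(q,F)\ge\mathrm{Red}(q,f^*)\ge\frac{n^{J/L}}{150}.$$
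*In particular, no efficient forecaster guarantees regret $n^{o(1)}(1+V(F))^{O(1)}$.*

**The Optimal Exponent.** For an integer $L\ge2$, let $\rho(L)$ be the infimum of the numbers $\rho\ge0$ for which some efficient forecaster has redundancy $O(n^{\rho/L})$, uniformly over explicit polytopes with $V(F)\le n^{1/L}$ and over $f^*\in F$. Apply Theorem 1 with $k=\lceil n^{1/L}\rceil+1$, and Theorem 2 with $J=\lfloor\log_2(L/C_0)\rfloor$ when this is positive.

**Corollary 1.** *Under Assumption A,*
$$\log_2L-\log_2(2C_0)\le\rho(L)\le\lceil\log_2L\rceil+4.$$

**Removing the Assumption.** A separation oracle reports that a query point lies in $F$, or returns a violated inequality.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all integers $J\ge1$ and $L\ge C_02^J$, there is $c>0$ with the following property. Consider any forecaster with unlimited computation that accesses the class through at most $2^{n^c}$ separation queries. Then the inequalities of Theorem 2 hold for infinitely many $n$, for a rational polytope whose defining inequalities each have polynomial bit length.*

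## References

[1] A. Bhatt, N. Haghtalab and A. Shetty. Smoothed analysis of sequential probability assignment. *NeurIPS*, 2023.

[2] B. Bilodeau, D. Foster and D. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*, 2020.

[3] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Computing*, 1994.

[4] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *NeurIPS*, 2011.

[7] D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[8] T. van Erven, P. Grünwald and S. de Rooij. Catching up faster by switching sooner. *J. Royal Statistical Society B*, 2012.

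[9] J. Feldman, M. Wainwright and D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Information Theory*, 2005.

[10] D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. *NeurIPS*, 2024.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[13] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[14] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[15] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[16] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.

[17] W. Kotłowski, W. Koolen and A. Malek. Online isotonic regression. *COLT*, 2016.

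[18] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[19] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

[20] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 2004.

[21] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[22] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

[23] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Information Theory*, 1996.

[24] Y. Yang and A. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Information Theory*, 1998.

## 5 Appendix

### 5.1 Elementary Inequalities

**Hellinger Distance and Bounded Statistics.** Let $|\psi|\le1$ be supported on $I$. Write $f-g=(\sqrt f-\sqrt g)\big(2\sqrt g+(\sqrt f-\sqrt g)\big)$ and note that $f\le2g+2(\sqrt f-\sqrt g)^2$. With Cauchy–Schwarz, these give
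$$|\langle\psi,f\rangle-\langle\psi,g\rangle|\le2\sqrt{\langle\psi^2,g\rangle H_I(f,g)}+H_I(f,g), \tag{2}$$
$$\langle\psi^2,f\rangle\le2\langle\psi^2,g\rangle+2H_I(f,g). \tag{3}$$

The *test of $g$ on $I$* is $\psi_t(a)=\frac{g_t(a)-f^*_t(a)}{g_t(a)+f^*_t(a)}$ for $t\in I$, with $0/0=0$, and is zero elsewhere. It satisfies $|\psi|\le1$ and
$$\Delta:=\langle\psi,g\rangle-\langle\psi,f^*\rangle=\langle\psi^2,g\rangle+\langle\psi^2,f^*\rangle\in\big[H_I(g,f^*),\,2H_I(g,f^*)\big]. \tag{4}$$

**A Single Block.** Let $P_\mu$ be the law of $T$ independent Bernoulli variables with mean $\mu/T$, where $0<\mu\le T/2$. Its Fisher information is $1/(\mu(1-\mu/T))\le2/\mu$. By Cauchy–Schwarz,
$$\sum_y(\partial_\mu P_\mu(y))_+=\tfrac12\sum_y|\partial_\mu P_\mu(y)|\le\mu^{-1/2}.$$
Integrating over $[a,b]\subset(0,T/2]$ gives
$$S(\{P_\mu:a\le\mu\le b\})\le1+2(\sqrt b-\sqrt a),\qquad\mathrm{TV}(P_a,P_b)\le2(\sqrt b-\sqrt a). \tag{5}$$

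### 5.2 Proofs for the Algorithm

**Proof of Lemma 1.** For a channel $W$, we have $\sup_p\sum_yp(y)W(z\mid y)\le\sum_yW(z\mid y)\sup_pp(y)$. Summing over $z$ gives (a). For (b), bound a supremum over a union by the sum of the suprema, and a supremum of products by the product of the suprema. For (c), we have $S(\mathcal P)\ge\sum_ip_i(E_i)$. ∎

**Proof of Lemma 2.** We follow the testing approach of Le Cam [19], with a bound on tilted Shtarkov sums in place of an entropy condition. Write $V=V(F)$ and $\varepsilon=2V+6$.

*A net.* Suppose that $m=\lfloor2e^V\rfloor+1\le3e^V$ members of $F$ have pairwise $H_{[n]}>\varepsilon$. For two of them,
$$p_f(p_g\ge p_f)\le\sum_y\sqrt{p_f(y)p_g(y)}\le e^{-\varepsilon/2}.$$
Each of the $m$ members therefore has the strictly largest likelihood with probability at least $1-3e^{-3}>1/2$ under its own law. This contradicts Lemma 1(c). Hence there is $G\subset F$ with $|G|\le2e^V$ such that every $f\in F$ has $H_{[n]}(f,g)\le\varepsilon$ for some $g\in G$.

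*Tilting.* Fix $s<n$ and $g\in G$. Let $\psi$ be the test of $g$ on $[s]$, with $\Delta$ as in (4). Put
$$\theta_t=1-\psi_t/4\in[3/4,5/4],\qquad\theta(y)=\prod_{t\le s}\theta_t(y_t),\qquad Z(f)=\mathbb E_{p_f}\theta(y).$$
Take $d=\lceil\log_2(2n)\rceil$ independent sequences with law $p_f$. At each round $t\le s$, accept each of the $d$ symbols $a$ independently with probability $\frac45\theta_t(a)\ge\frac12$. Output the first accepted symbol, or a failure mark if there is none.

This channel does not depend on $f$. It outputs $y\in\{0,1\}^s$ with probability at least $(1-2^{-d})^n\,p_f(y)\theta(y)/Z(f)$, and $(1-2^{-d})^n\ge1/2$. By Lemma 1(a,b),
$$\sum_{y\in\{0,1\}^s}\sup_{f\in F}\frac{p_f(y)\theta(y)}{Z(f)}\le2e^{dV}.$$
On the first $s$ rounds we have $p_{f^s}(y)\ge p_{f^*}(y)/e$. By Markov's inequality, with probability at least $1-e^{-\xi}$,
$$\log\theta(y)-\log Z(f^s)\le dV+2+\xi. \tag{6}$$

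*Testing.* Since $1/(1-a)\le1+a+2a^2$ for $|a|\le1/2$, we have $\mathbb E_{p_{f^*}}[1/\theta(y)]\le\exp(\langle\psi,f^*\rangle/4+\Delta/8)$. So, with probability at least $1-e^{-\xi}$,
$$\log\theta(y)\ge-\langle\psi,f^*\rangle/4-\Delta/8-\xi.$$
Also $\log Z(f^s)\le-\langle\psi,f^s\rangle/4$. Combining these with (6) gives
$$\langle\psi,f^s\rangle-\langle\psi,f^*\rangle\le\Delta/2+4(dV+2+2\xi). \tag{7}$$

Take $\xi=V+\log(4n^2)$. By a union bound, (7) holds for all $s$ and all $g\in G$ with probability at least $1-1/n$. On this event, choose $g\in G$ with $H_{[n]}(f^s,g)\le\varepsilon$. By (2) and (4), the left side of (7) is at least
$$\Delta-2\sqrt{\varepsilon\Delta}-\varepsilon\ge3\Delta/4-5\varepsilon.$$
Thus $\Delta=O(k\log n)$, and $H_{[s]}(f^s,f^*)\le2\varepsilon+2\Delta=O(k\log n)$. ∎

**Proof of Lemma 3.** For a nonempty set $U$ of consecutive indices, let
$$\omega(U)=\max_{i,j\in U}H_{I_i}(g^j,f^*)\in[h,2n].$$
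Split $U$ into $k$ nonempty consecutive parts $U_1<\dots<U_k$. Write $\omega=\omega(U)$ and $\omega'=\min_a\omega(U_a)$. We claim that
$$\omega'\le60k\sqrt{\beta\omega}. \tag{8}$$

Choose $i_a,j_a\in U_a$ attaining $\omega(U_a)$, and let $\psi^a$ be the test of $g^{j_a}$ on $I_{i_a}$. Let $F'$ be the convex hull of $f^*,g^{j_1},\dots,g^{j_k}$, so that $F'\subset F$. Define the affine map
$$X(f)=\big(\langle\psi^a,f\rangle-\langle\psi^a,f^*\rangle\big)_{a\in[k]}\in\mathbb R^k.$$

*The image is close to a large simplex.* By (4), we have $X(g^{j_a})_a\ge\omega'$ and $\langle(\psi^a)^2,f^*\rangle\le2\omega$. If $b>a$, then $j_b>i_a$, and (2) gives
$$|X(g^{j_b})_a|\le2\sqrt{2\omega\beta}+\beta\le4\sqrt{\beta\omega}.$$
Setting these entries to zero leaves a triangular matrix with determinant at least $(\omega')^k$. Its columns and the origin span a simplex $\Sigma$ of volume at least $(\omega'/k)^k$. Every point of $\Sigma$ is within $4\sqrt{\beta\omega}$ of $X(F')$ in the supremum norm.

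*The image has a small cover.* Let $f\in F'$. Convexity gives $H_{I_{i_a}}(f,f^*)\le\omega$. By (3), the statistic $\sum_t\psi^a_t(y_t)-\langle\psi^a,f^*\rangle$ has variance at most $6\omega$ under $p_f$, and its mean is $X(f)_a$. By Chebyshev's inequality, all $k$ statistics are within $\sqrt{12k\omega}$ of their means with probability at least $1/2$.

By Lemma 1(c), a subset of $X(F')$ with pairwise distances greater than $2\sqrt{12k\omega}$ has at most $2e^{V(F)}\le e^k$ points. Taking a maximal such subset, we cover $\Sigma$ by at most $e^k$ cubes of half-side
$$2\sqrt{12k\omega}+4\sqrt{\beta\omega}\le11\sqrt{\beta\omega}.$$
Comparing volumes gives $\omega'/k\le22e\sqrt{\beta\omega}$, which proves (8).

*Iteration.* With $h_0=3600k^2\beta$, inequality (8) reads $\omega'/h_0\le\sqrt{\omega/h_0}$. Suppose that $m\ge k^J$. Start from $U=[k^J]$, for which $\omega/h_0<n$. Split into $k$ equal parts, keep the part with the smallest $\omega$, and do this $J$ times. We reach a single index with $\omega/h_0<n^{2^{-J}}\le k$. This contradicts $\omega\ge h=k\,h_0$. ∎

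**Proof of Theorem 1.** Take $\beta$ from Lemma 2 and $h$ from Lemma 3. Set $s_0=0$. Epoch $i$ uses $g^i=f^{s_{i-1}}$ on $I_i=(s_{i-1},s_i]$. Here $s_i$ is the first round at which $H_{I_i}(g^i,f^*)\ge h$, or $n$ if there is no such round. The schedule is used only in the analysis, and the estimate that it selects at round $t$ depends only on $f^*$ and the past.

Let $m$ be the number of epochs. On the event of Lemma 2, all epochs but the last satisfy the hypotheses of Lemma 3, so $m\le k^J$. Since $m\le n$ always, $\mathbb Em\le k^J+1$.

Let $a_t=\bar f^{s_{i-1}}_t$ for $t\in I_i$. Algorithm 1 is the Bayes mixture over schedules that switch to the newest estimate with probability $1/n$ at each round $t\ge2$. Hence
$$q(y)\ge e^{-1}n^{-m}\prod_ta_t(y_t).$$
Because $a_t$ is predictable,
$$\mathrm{Red}(q,f^*)\le1+\mathbb E[m]\log n+\mathbb E\sum_t\mathrm{KL}(f^*_t\,\|\,a_t).$$

If two distributions satisfy $p\le np'$, then $\mathrm{KL}(p\|p')\le(2+\log n)\sum(\sqrt p-\sqrt{p'})^2$ [24]. This applies here, as $a_t\in[1/n,1-1/n]$. Smoothing moves each round by at most $2/n$ in squared Hellinger distance, and $H_{I_i}(g^i,f^*)\le h+2$ for every epoch. The last sum is therefore at most $(2+\log n)\big(2m(h+2)+4\big)$. The result follows from $h=O(k^4\log n)$. ∎

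### 5.3 Proofs for the Lower Bound

**Proof of Lemma 4.** (a) Write $e_i=e_i(u_z)$. Let $i$ belong to a check $\Gamma$. Round the other coordinates of $\Gamma$ to their nearest bits, and choose $\sigma_i$ to make the parity odd. The corresponding constraint gives
$$e_i\le1-|u_{z,i}-\sigma_i|\le\sum_{i'\in\Gamma\setminus\{i\}}e_{i'}. \tag{9}$$

A set $E$ of at most $\alpha M$ bits has at most $8|E|$ edges and at least $6|E|$ neighbors. So at least $4|E|$ checks contain exactly one element of $E$. It follows that at least half of the elements of $E$ are alone in some check.

The statement is trivial if $e(u_z)=0$. Otherwise let $\tau=e(u_z)/A$ and $E_s=\{i:e_i>16^s\tau\}$, and suppose that $|E_0|\le\alpha M$. By (9), an element of $E_s$ that is alone in a check does not belong to $E_{s+1}$. Thus $|E_{s+1}|\le|E_s|/2$, and $E_s$ is empty for $s=\lfloor\log_2M\rfloor+1$. Then $e(u_z)\le16M^4\tau<e(u_z)$, a contradiction.

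(b) Compare each wire with its Boolean value on the input $\mathrm{key}(\hat x)$. A NOT gate preserves the error. The error of an AND gate is at most the sum of the errors of its inputs. The formula has at most $A$ leaves, each with error at most $\|u_w-\hat x\|_\infty$. ∎

**Proof of Lemma 5.** *The set $R(u)$.* Let $\bar e(w)=\max\{e(u_w),\eta\}$. Call a node $w$ at depth $j\in[J]$ *closed* if some later sibling $w'$ has $\bar e(w')\le2\bar e(w)$, and *open* otherwise. The value $\bar e$ lies in $[\eta,1/2]$ and more than doubles from one open sibling to the next. So a node has at most $\log_2(1/\eta)=O_J(\log\lambda)$ open children.

Declare the root *active*, as well as every open child of an active node. There are $O_J(\log^J\lambda)$ active nodes.

Let $w$ be a closed child of an active node, at depth $j$. A leaf $v$ below $w$ is *exceptional* if $\pi_{v,j}$ avoids $E(u_w)$. By Lemma 4(a) and (P), there are fewer than $M$ exceptional leaves below $w$.

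Let $R(u)$ consist of all children of active nodes, together with all exceptional leaves and their non-root ancestors. Then $|R(u)|\le r$ for some $r=O_J(D\lambda\log^J\lambda)$.

*Assigning blocks to nodes.* Say that a block $b=(v,\sigma_1,\dots,\sigma_J)$ *exits at* $v_j$ if $j$ is the first index in $[J]$ for which $v_j$ is closed or
$$\|u_{v_j}[\pi_{v,j}]-\sigma_j\|_1\ge1/2. \tag{10}$$
In that case $v_1,\dots,v_j\in R(u)$. At most one Boolean vector lies at $\ell_1$ distance less than $1/2$ from a given point. So $\sigma_1,\dots,\sigma_{j-1}$ are determined by $v$, and at most $B_j$ blocks exit at a given node of depth $j$.

Set $\delta_b=1/B+1/B_j$ if $b$ exits at depth $j$, and $\delta_b=1/B$ if it never exits. Then $\sum_b\delta_b\le1+r$.

*Bounding the change.* We use $|\sqrt{\mu'}-\sqrt\mu|\le|\mu'-\mu|/\sqrt\mu$, with $\mu=\mu_b(u)\ge1$ and $\mu'=\mu_b(u')$. By (1), changing the vectors at $v_{j+1},\dots,v_{J+1}$ by at most $\delta$ per coordinate changes $\mu_b$ by at most $2\lambda\Lambda_{j+1}\delta$. In particular, the nodes of $R(u)$ contribute at most $2\lambda\Lambda_1\eta\le1/B$.

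If $b$ never exits, or if $v$ is exceptional, the whole path to $v$ lies in $R(u)$ and we are done. Otherwise $b$ exits at some $w=v_j$. It remains to show that the nodes strictly below $w$ contribute at most $1/B_j$ to $|\mu'-\mu|/\sqrt\mu$.

Suppose first that (10) holds. Then $\mu\ge\Lambda_j/2$, and the contribution is at most
$$\frac{2\lambda\Lambda_{j+1}}{\sqrt{\Lambda_j/2}}\le\frac{3\lambda}{Q_j}\le\frac1{B_j}.$$

Suppose instead that $w$ is closed, and let $w'$ be a later sibling with $\bar e(w')\le2\bar e(w)$. Then $w'\in R(u)$, and $w'$ unlocks every node $z$ strictly below $w$. Let $\hat x$ be a Boolean vector nearest to $u_{w'}$. We have
$$\|u_{w'}-\hat x\|_\infty\le2\bar e(w),\qquad\|u'_{w'}-\hat x\|_\infty\le3\bar e(w).$$
Applying Lemma 4(b) to both $u$ and $u'$ gives $\|u_z-u'_z\|_\infty\le5A\bar e(w)$.

Since $v$ is not exceptional, its probe meets $E(u_w)$. Using $\Lambda_j\eta\le1$, we get
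$$\mu\ge1+\Lambda_je(u_w)/A\ge\Lambda_j\bar e(w)/A.$$
The contribution is therefore at most
$$\frac{10\lambda A\Lambda_{j+1}\bar e(w)}{\sqrt{\Lambda_j\bar e(w)/A}}\le\frac{10\lambda A^{3/2}}{Q_j}\le\frac1{B_j}.\qquad∎$$

**Proof of Proposition 1.** Partition the feasible points according to the set $R(u)$ and the integers $\lfloor u_{z,i}/\eta\rfloor$ for $z\in R(u)$ and $i\in[M]$. The tree has at most $2N$ nodes, so there are at most $(2N+1)^r(1+1/\eta)^{Mr}$ cells.

In each cell, fix one point $u$ and apply Lemma 5. Over the cell, $\sqrt{\mu_b}$ ranges in an interval of length at most $2\delta_b$. By (5) and Lemma 1(b), the Shtarkov sum of the cell on the block rounds is at most
$$\prod_b(1+4\delta_b)\le e^{4(r+1)}.$$
The appended rounds contribute a factor of at most $(1+1/n')^{n'}\le e$, and the padding contributes a factor of $1$. Summing over the cells,
$$V(F)\le r\log(2N+1)+Mr\log(1+1/\eta)+4r+5=O_J(D\lambda^2\log^{J+1}\lambda).$$
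This is at most $K=D\lambda^3$ for large $\lambda$. ∎

**Proof of Proposition 2.** Fix a leaf $v$ and write $\zeta=x_{v,1}$, which is a uniform bit. The *signal block* of $v$ is the one with $\sigma_j=x_{v_j}[\pi_{v,j}]$ for all $j$. Under $f^*$, its law is $P_{1+\zeta}$. Let the *view* consist of the description of $F$ and all outcomes before this block.

*The bit is hidden.* We show that a polynomial-size circuit guesses $\zeta$ from the view with probability at most $1/2+o(1)$.

First consider the other blocks of $v$. At most $B_j$ of them have their first incorrect pattern at level $j$, and these have $\mu_b\ge\Lambda_j\ge Q_j^2$. By (5), generating all of them with $\zeta$ replaced by $0$ changes the joint law of $\zeta$ and the view by at most
$$2\sum_{j=1}^JB_j/Q_j=o(1)$$
in total variation. We make this replacement.

Let $W$ be the set of later siblings of $v_1,\dots,v_J$. The outcomes in the view now depend on neither $x_v$ nor any $x_w$ with $w\in W$. The description of $F$ depends on the codewords only through the ciphertexts. The nodes that unlock $v$ are exactly those of $W$, and $v$ unlocks nothing. Moreover, a node $w\in W$ is unlocked only by nodes of $W$ of smaller depth.

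Process $W$ in order of increasing depth. At the step for $w$, replace all ciphertexts $c_{w,z,i}$ by independent uniform bits. When this step begins, every encryption of $x_w$ has already been replaced. So $x_w$ enters the experiment only through evaluations of $\Phi(\mathrm{key}(x_w),\cdot)$ at distinct inputs, and $\mathrm{key}(x_w)$ is uniform.

The rest of the experiment can be simulated, up to negligible error, in size $n^{O(1)}=\lambda^{O(1)}$. By Assumption A, each of the at most $JD$ steps changes the probability of a correct guess negligibly. After the last step, the view is independent of $\zeta$. The bound is uniform in $v$, because the assumption covers nonuniform circuits and we may take the worst leaf for each $\lambda$.

*A hidden bit has constant cost.* From the view and the forecaster's coins, compute the probability $\hat p$ that the forecaster assigns to an all-zero signal block. This is done efficiently by running it on $T$ further zeros. The true probability is
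$$(1-1/T)^T\ge0.35\quad\text{if }\zeta=0,\qquad(1-2/T)^T\le0.14\quad\text{if }\zeta=1.$$
Guess $\zeta=0$ exactly when $\hat p\ge0.245$. For large $\lambda$, this guess is wrong with probability at least $1/3$. When it is wrong, $\hat p$ differs from the true probability by at least $0.1$. By Pinsker's inequality, the Kullback–Leibler divergence from $P_{1+\zeta}$ to the forecaster's conditional law on the block is then at least $0.02$.

By the chain rule, the redundancy is the sum of the expected conditional divergences of all blocks and of the remaining rounds. Every term is nonnegative. On average over the codewords, each of the $N$ signal blocks contributes at least $0.02/3=1/150$. ∎

**Proof of Theorem 3.** Let $\Phi$ be a uniformly random function, and take $A=18M^4$. Replace the formula constraints by the inequalities
$$\big|u_{z,i}-\big(c_{w,z,i}\oplus\Phi(\kappa,(z,i))\big)\big|\le2\,\|\mathrm{key}(u_w)-\kappa\|_1\qquad\text{for all }\kappa\in\{0,1\}^\lambda.$$
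They are linear on the cube and hold at $u=x$. They imply Lemma 4(b), since $2\lambda\le A$. Lemma 5 and Proposition 1 are therefore unchanged, and the horizon bound holds with an absolute constant $C_0$.

For $u$ in the cube, such an inequality can fail only if $\|\mathrm{key}(u_w)-\kappa\|_1<1/2$. Only the rounding of $\mathrm{key}(u_w)$ can satisfy this. So there is a separation oracle that answers each query from the ciphertexts and $\lambda^{O(1)}$ evaluations of $\Phi$.

Suppose that the forecaster makes at most $2^{\lambda/2}$ queries to this oracle, and consider the step for $w$ in the proof of Proposition 2. The experiments before and after the step can be coupled to agree until $\Phi$ is evaluated with first argument $\mathrm{key}(x_w)$, other than to create the ciphertexts $c_{w,z,i}$. In the experiment after the step, this key is uniform and independent of everything else. The probability of such an evaluation is thus at most
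$$\lambda^{O(1)}\,2^{\lambda/2}\,2^{-\lambda},$$
which is negligible. Hence Proposition 2 holds without Assumption A. Finally $\lambda=n^{1/((3J+3)L)}$, so any $c\in\big(0,1/((3J+3)L)\big)$ works. ∎
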